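# A Short Proof of a Corrected Limit Theorem for Tilted Nonparametric Volatility Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the limit theorem of Xu and Phillips (2010) for the tilted estimator of a conditional variance function, after necessary corrections to its statement. One integration-by-parts inequality controls both the empirical likelihood weights and the effect of estimating the mean, at interior and boundary points alike. It yields a linear expansion of the estimator under the original smoothness, moment, mixing and bandwidth assumptions. Asymptotic normality follows when the original conditional density assumption is replaced by a local condition on tails and clustering. The original centering also requires upper bounds on the bandwidths. Counterexamples show that the theorem as printed is false and that these restrictions cannot simply be dropped.

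*Keywords:* Absolute regularity; Conditional variance function; Empirical likelihood; Integration by parts; Local linear estimator; Volatility. (*JEL Classification:* C13; C14; C22.)

## 1 Introduction

Estimates of a conditional variance enter standard errors, weighted regressions and measures of financial risk. They are usually obtained by smoothing squared regression residuals. Local linear smoothing has good bias properties (Ruppert et al., 1997, Fan and Yao, 1998) but can return a negative value. Xu and Phillips (2010), hereafter XP, avoided this by tilting the weights of a local constant smoother in the manner of Hall and Presnell (1999). Their main result, Theorem 1, gives the normal limit of the tilted estimator at interior and boundary points.

The proof has to deal with weights and residuals that both depend on the whole sample. XP take expansions of the weights from two lemmas of Cai (2001), one for the interior and one for the boundary. For the residuals and the central limit theorem they appeal to the proof in Fan and Yao (1998), which uses uniform convergence of kernel averages and a Hoeffding decomposition of a U-statistic of dependent observations. See also Martins-Filho and Yao (2006) on U-statistics in variance estimation.

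This paper replaces the weight expansions, the uniform convergence theory and the U-statistic analysis by one elementary inequality. The centered sample average of $\varphi(X_t)V_t$ is bounded by the root mean square slope of $\varphi$ times an $O_p(n^{-1/2})$ factor that does not depend on $\varphi$. We may therefore insert the estimated weights and the estimated mean into $\varphi$. The bound is crude, but XP assume that both bandwidths are at least of order $n^{-1/4}$, and this keeps the relevant slopes bounded. What remains is a single kernel sum, whose normality we prove directly. The only results used beyond elementary analysis and probability are Davydov's covariance inequality and Lindeberg's theorem for independent variables.

The theorem cannot be proved exactly as printed. It contains a misprinted limit of integration and omits a remainder that appears in its own proof. Its assumptions also allow the asymptotic variance to differ from the stated one. We prove a linear expansion under the printed assumptions, and both parts of the theorem once these points are repaired.

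The ingredients have precedents. Nadaraya (1965) and Schuster (1969) bounded kernel averages by integrating by parts against the empirical distribution. Andrews (1991, 1994) established stochastic equicontinuity over smooth function classes for dependent data and used it to remove first-stage estimation error. Our inequality is a one-dimensional instance of that idea. The final step is the blocking method of Bernstein (1927), in the total variation form used by Eberlein (1984). The contribution here is to show that these simple devices carry the whole proof.

Section 2 defines the estimator and states the limit theory. Section 3 gives the counterexamples, and Section 4 concludes. The assumptions and proofs are in the appendix.

## 2 Main Results

### 2.1 The heteroskedastic regression model

Let $(X_t,Y_t)$ be strictly stationary with

$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad \mathrm E(\varepsilon_t|X_t)=0,\quad \mathrm{Var}(\varepsilon_t|X_t)=1. \tag{1}$$

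Write $f$ for the density of $X_t$, and put

$$e_t=Y_t-m(X_t),\qquad \zeta_t=e_t^2-\sigma^2(X_t),\qquad \xi^2(z)=\mathrm E[(\varepsilon_t^2-1)^2|X_t=z].$$

Dots denote derivatives. In particular, $\ddot\sigma^2$ is the second derivative of $\sigma^2$.

### 2.2 The conditional variance estimator

Let $W,K$ be kernels and $h',h$ bandwidths. The local linear estimate $\widehat m(z)$ is the intercept $\gamma_1$ in the minimizer of

$$\sum_{t=1}^n[Y_t-\gamma_1-\gamma_2(X_t-z)]^2\,W((X_t-z)/h').$$

With $\widehat r_t=Y_t-\widehat m(X_t)$ and $u_t=(X_t-x)/h$, the tilted estimator is

$$\widehat\sigma^2(x)=\frac{\sum_t\widehat w_tK(u_t)\widehat r_t^2}{\sum_t\widehat w_tK(u_t)}, \tag{2}$$

where the weights $\widehat w_t$ maximize $\sum_t\log w_t$ subject to

$$w_t\ge0,\qquad \sum_tw_t=1,\qquad \sum_tw_tu_tK(u_t)=0. \tag{3}$$

The proof shows that (2) is well defined with probability tending to one.

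### 2.3 Limit theory

For $0<c\le1$ let $J=[-c,1]$ and

$$L_\lambda(u)=\frac{K(u)}{1+\lambda uK(u)}\quad(u\in J),\qquad L_\lambda(u)=0\quad(u\notin J).$$

Among the $\lambda$ for which the denominator is positive on $J$, exactly one, denoted $\lambda_c$, solves $\int_JuL_\lambda(u)\,du=0$ (see Step 2 of the appendix). Put $L=L_{\lambda_c}$ and

$$\kappa_0=\int_JL(u)\,du,\qquad \kappa_1=\int_Ju^2L(u)\,du,\qquad \kappa_2=\int_JL^2(u)\,du.$$

Interior points correspond to $c=1$. In that case $\lambda_c=0$, $L=K$ and $\kappa_0=1$, while $\kappa_1,\kappa_2$ reduce to $K_1=\int u^2K$ and $K_2=\int K^2$.

The appendix lists XP's Assumptions (i)–(vi) and the condition (iii\*) that replaces (iii).

**Theorem 1.** *Let Assumptions (i), (ii), (iii\*) and (iv)–(vi) hold. In each case below there is a remainder $r_n=o_p(h^2)+O_p(h'^4)$ for which the stated limit holds.*

*(i) If $x$ is an interior point of the support of $f$, then*

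$$\sqrt{nh}\left[\widehat\sigma^2(x)-\sigma^2(x)-\frac{h^2K_1\ddot\sigma^2(x)}{2}-r_n\right]\xrightarrow{d}\mathcal N\left(0,\frac{K_2\sigma^4(x)\xi^2(x)}{f(x)}\right). \tag{4}$$

*(ii) If $f$ has support $[a,b]$, $0<c<1$, and $(x,x_0)$ is either $(a+ch,a)$ or $(b-ch,b)$, then*

$$\sqrt{nh}\left[\widehat\sigma^2(x)-\sigma^2(x)-\frac{h^2\kappa_1\ddot\sigma^2(x)}{2\kappa_0}-r_n\right]\xrightarrow{d}\mathcal N\left(0,\frac{\kappa_2\sigma^4(x_0)\xi^2(x_0)}{\kappa_0^2f(x_0)}\right). \tag{5}$$

*Both limits hold with $r_n=0$ if*

$$nh^5=O(1)\quad\text{and}\quad nhh'^8\to0. \tag{6}$$

**Remark 1.** With $r_n=0$, (4) and (5) are the conclusions of XP's Theorem 1. The substitution $u\mapsto-u$ shows that their $\overline K_j$ equal $\kappa_j$. Their right-boundary constants $\underline K_j$ are printed with integrals over $[c,1]$, where $uK(u)\ge0$ and the equation for the multiplier has no admissible root. The range should be $[-c,1]$, and then $\underline K_j=\kappa_j$.

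**Remark 2.** XP's proof ends with a remainder $o_p(h^2+h'^2)$ that their statement omits. The bound on $r_n$ is at least as sharp. Condition (6) holds whenever $\sqrt{nh}(h^2+h'^2)=O(1)$, which is what their argument needs in order to discard its remainder. For $h=n^{-1/5}$, (6) requires only $h'=o(n^{-1/10})$.

**Remark 3.** Assumption (iii) bounds the conditional density of $(Y_1,Y_t)$ given $(X_1,X_t)$. It does not stop the regressors from clustering near $x$, nor does it give a Lindeberg condition. Assumption (iii\*) supplies these two properties. By conditioning on the $Y$'s, it holds under (ii) if the conditional densities of $X_1$ given $Y_1$ and of $(X_1,X_t)$ given $(Y_1,Y_t)$ are uniformly bounded. This is essentially (iii) with $X$ and $Y$ exchanged; compare Masry and Fan (1997).

By conditioning on the past, (iii\*) also holds under (i) when $X_t=Y_{t-1}$, $\sigma$ is bounded away from zero, and the innovations are iid, independent of the past, and have a bounded density and a finite fourth moment. This includes XP's simulation model, which (iii) excludes because $Y_1=X_2$.

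The next result uses only the printed assumptions. Let

$$S_n=(nh)^{-1/2}\sum_{t=1}^nL(u_t)\zeta_t,$$

with $u_t$ replaced by $-u_t$ at the right boundary.

**Theorem 2.** *Under Assumptions (i), (ii) and (iv)–(vi), at each point $x$ considered in Theorem 1,*

$$\widehat\sigma^2(x)-\sigma^2(x)=\frac{h^2\kappa_1\ddot\sigma^2(x)}{2\kappa_0}+\frac{S_n}{\sqrt{nh}\,\kappa_0f(x)}+o_p(h^2)+O_p(h'^4+n^{-1/2}). \tag{7}$$

**Remark 4.** The leading terms in (7) do not involve $\widehat m$, so adaptation to the unknown mean needs neither (iii) nor (iii\*). Under the printed assumptions and (6), XP's conclusion holds if and only if $S_n\xrightarrow{d}\mathcal N(0,\Omega)$, where

$$\Omega=\kappa_2f(x_0)\sigma^4(x_0)\xi^2(x_0)$$

and $x_0=x$ in the interior. Assumption (iii\*) is used only to obtain this limit.

## 3 Counterexamples

Each example satisfies Assumptions (i)–(vi), yet (4) fails with $r_n=0$. Throughout, $f(z)=(1-|z|)_+$ and $x=0$. In the first two examples $m=0$, $\sigma^2=1$ and $h=h'=n^{-1/5}$. By Remark 4 and Fatou's lemma, it then suffices to show that $S_n$ agrees, with probability tending to one, with a variable whose second moment has a limit below $K_2\xi^2(0)$.

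### 3.1 Clustered regressors

Let $X_t$ equal $X_{t-1}$ with probability $1/2$ and otherwise be a fresh draw from $f$. Independently, let

$$Y_t=s_t(1+\eta_t-\eta_{t-1})^{1/2},$$

where the $s_t$ are fair signs, the $\eta_t$ are uniform on $[0,1]$, and all are independent. The process is absolutely regular at a geometric rate, and the densities in (iii) are at most 2.

Here $\zeta_t=\eta_t-\eta_{t-1}$ has variance $\xi^2=1/6$, first autocovariance $-1/12$, and no further autocovariance. Since $\mathrm E[K(u_1)K(u_2)]=hK_2/2+o(h)$,

$$\mathrm ES_n^2\to K_2/6-K_2/12<K_2/6.$$

### 3.2 Rare large errors

Take iid data with $Y_t=\theta_t^{1/2}\eta_t$, where $\eta_t$ is standard normal and independent of $(X_t,\theta_t)$. Given $X_t=z\ne0$, let $\theta_t=z^{-4}$ with probability $z^8$ and $\theta_t=(1+z^4)^{-1}$ otherwise. Then $\sigma^2=1$ and $\mathrm E(Y_t^4|X_t=z)=6/(1+z^4)$, so $\xi^2(0)=5$. Assumption (ii) holds for $\delta<1/8$, and (iii) holds because $\theta_t\ge1/2$.

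The probability that the large value of $\theta_t$ occurs for some $t\le n$ with $|X_t|\le h$ is $O(nh^9)\to0$. If every $\theta_t$ in $S_n$ is replaced by $(1+X_t^4)^{-1}$, the second moment tends to $2K_2<5K_2$.

### 3.3 Large bandwidths

Take iid data with standard normal $\varepsilon_t$ independent of $X_t$, so that (iii\*) also holds. We use the terms $N_j$ from Step 4 of the appendix.

Let $m=0$, $\sigma^2(z)=1+z^4$, $h=n^{-1/10}$ and $h'=n^{-1/4}$. Then $N_2=h^4[\int u^4K+o_p(1)]$ and the other terms are $O_p((nh)^{-1/2})$. Since $\ddot\sigma^2(0)=0$ and $\sqrt{nh}\,h^4\to\infty$, the statistic diverges.

Now let $m(z)=z^2$, $\sigma^2=1$, $h=n^{-1/5}$ and $h'=n^{-1/20}$, and put $W_1=\int v^2W$. In Step 3, $A(z)\to_p\mathrm{diag}(1,W_1)$ and $h'^{-2}\mathrm ET(z)\to(W_1,0)^\top$ uniformly, so $\|D-h'^2W_1\|_I=o_p(h'^2)$. Hence $N_4=n^{-1/5}[W_1^2+o_p(1)]$, while the other terms are $O_p(n^{-2/5})$. The statistic again diverges.

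## 4 Concluding Remarks

When both bandwidths are at least of order $n^{-1/4}$, the errors in the fitted mean and in the tilted kernel have root mean square slopes that are bounded in probability. One integration by parts then reduces the estimator to a kernel sum with known weights and true errors. The boundary changes only the interval of integration. Conditions on clustering and local tails are needed only for the central limit theorem for that sum.

## Appendix

Let $x_0$ be $x$ in the interior case and the relevant endpoint in the boundary case. Smoothness of $f$ and of the conditional moments is understood relative to the support of $f$.

**Assumptions**

(i) $f(x_0)>0$ and $\sigma^2(x_0)>0$. The functions $\mathrm E(Y^k|X=z)$, $k=3,4$, are continuous at $x_0$, and $\ddot m$ and $\ddot\sigma^2$ are uniformly continuous near $x_0$.

(ii) $\mathrm E|Y|^{4(1+\delta)}<\infty$ for some $\delta\ge0$.

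(iii) The conditional densities of $(Y_1,Y_t)$ given $(X_1,X_t)$, $t\ge2$, are uniformly bounded. (This is not used below.)

(iv) $W$ and $K$ are symmetric densities with support $[-1,1]$ and are Lipschitz on $\mathbb R$. The density $f$ is Lipschitz.

(v) $(X_t,Y_t)$ is strictly stationary and absolutely regular, with $\sum_jj^2\beta(j)^{\delta/(1+\delta)}<\infty$. For $\delta=0$, read $0^0=0$.

(vi) $h,h'\to0$, $\liminf nh^4>0$ and $\liminf nh'^4>0$.

The replacement for (iii) is the following.

(iii\*) With $H_t=(1+Y_t^2)\mathbf 1\{|X_t-x|\le h\}$,

$$\mathrm E[H_1^2\mathbf 1\{H_1>\tau_n\}]=o(h)\ \text{ whenever }\tau_n\to\infty,\qquad \sum_{1\le j\le h^{-1/2}}\mathrm E(H_1H_{1+j})=o(h).$$

**Conventions.** Replacing $X_t$ by $-X_t$ turns the right boundary into the left one. So in all cases we may assume that the part of $[x-h,x+h]$ in the support is

$$I=[x-ch,\,x+h]=x+hJ.$$

Fix a compact interval $U$ that is a neighborhood of $x_0$ in the support, on which $f$ is bounded away from zero and $m,\sigma^2$ are twice continuously differentiable. We take $n$ large, and $C$ denotes a constant that may change. For an interval $Q$ write $\|g\|_Q^2=|Q|^{-1}\int_Q|g|^2$. Derivatives of Lipschitz functions are taken almost everywhere. Assumption (vi) is used in the form

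$$n^{-1/2}=O(h^2),\qquad n^{-1/2}=O(h'^2).$$

Davydov's inequality (see Hall and Heyde, 1980, Corollary A.2) gives, for $G_t=G(X_t,Y_t)$,

$$|\mathrm{Cov}(G_1,G_{1+j})|\le8\,\beta(j)^{\delta/(1+\delta)}\big(\mathrm E|G_1|^{2+2\delta}\big)^{1/(1+\delta)}.$$

For $\delta=0$ this follows from Cauchy–Schwarz, or from independence when $\beta(j)=0$. Summing over $j$ and using (ii) and (v),

$$\mathrm{Var}\Big(n^{-1}\sum_tG_t\Big)\le C/n\qquad\text{whenever }|G_t|\le1+Y_t^2, \tag{8}$$

with $C$ independent of $G$.

**Proof of Theorem 1.** Steps 1–4 prove (7), and Step 5 finds the limit of $S_n$.

***Step 1: The basic inequality.*** Let $V_t$ be one of $1$, $e_t$, $\zeta_t$, and let $\mu=\mathrm E(V_t|X_t)$, which is $1$, $0$, $0$ respectively. Let $Q\subset U$ be a nonrandom compact interval, possibly depending on $n$. For $z\in Q$, let $\Delta(z)$ be the average

$$n^{-1}\sum_tV_t\mathbf 1\{X_t\in Q,\ X_t\le z\}$$

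minus its expectation. By (8) and Fubini's theorem, $\mathrm E\|\Delta\|_Q^2\le C/n$.

Suppose $\varphi$ is Lipschitz on $Q$, vanishes at its right endpoint, and is set to zero outside $Q$. Then $\varphi(y)=-\int_Q\dot\varphi(z)\mathbf 1\{y\le z\}\,dz$ for $y\in Q$. By Cauchy–Schwarz,

$$\Big|\frac1n\sum_t\varphi(X_t)V_t-\mu\int_Q\varphi f\Big|=\Big|\int_Q\dot\varphi\,\Delta\Big|\le|Q|\,\|\Delta\|_Q\,\|\dot\varphi\|_Q. \tag{9}$$

This holds on each sample path for all such $\varphi$ at once, so **$\varphi$ may depend on the data**. Taking $Q=I$ and dividing by $h$,

$$\frac1{nh}\sum_t\varphi(X_t)V_t=\frac\mu h\int_I\varphi f+O_p(n^{-1/2})\,\|\dot\varphi\|_I. \tag{10}$$

In particular, take $V_t=1$ and $\varphi(z)=g((z-x)/h)$, where $g$ is Lipschitz on $J$, zero outside $J$, and $g(1)=0$. Since $f$ is Lipschitz and $n^{-1/2}/h=O(h)$,

$$\frac1{nh}\sum_tg(u_t)=f(x)\int_Jg+O_p(h), \tag{11}$$

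uniformly over such $g$ with a given bound on the Lipschitz constant.

***Step 2: The weights.*** The function $uK(u)$ takes both signs on $J$. Hence the $\lambda$ with $1+\lambda uK(u)>0$ on $J$ form a bounded open interval $\Lambda$ containing zero. On $\Lambda$, the function $\Psi(\lambda)=\int_JuL_\lambda$ has derivative $-\int_Ju^2L_\lambda^2<0$.

At either endpoint of $\Lambda$ the denominator vanishes at some $u_0\in J$, and so is at most $C|u-u_0|$. By monotone convergence, $\Psi$ decreases from $+\infty$ to $-\infty$. It therefore has a unique root $\lambda_c$.

Fix a compact interval $\Lambda_0\subset\Lambda$ with $\lambda_c$ in its interior. The functions $L_\lambda$, $\lambda\in\Lambda_0$, are uniformly Lipschitz on $J$, so (11) gives

$$\frac1{nh}\sum_tu_tL_\lambda(u_t)=f(x)\Psi(\lambda)+O_p(h)\quad\text{uniformly on }\Lambda_0.$$

With probability tending to one the left side changes sign on $\Lambda_0$ and has a root $\widehat\lambda$ there. Then $\Psi(\widehat\lambda)=O_p(h)$. Since $\dot\Psi$ is bounded away from zero on $\Lambda_0$, $\widehat\lambda-\lambda_c=O_p(h)$.

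As usual in empirical likelihood (Owen, 2001), put $\widehat w_t=[n(1+\widehat\lambda u_tK(u_t))]^{-1}>0$. These weights satisfy the last constraint in (3), and hence $\sum\widehat w_t=\sum\widehat w_t(1+\widehat\lambda u_tK(u_t))=1$. They are the unique maximizer, because any other $w$ satisfying (3) has

$$\sum_t\log(w_t/\widehat w_t)<\sum_t(w_t/\widehat w_t-1)=0.$$

Write $\widehat L=L_{\widehat\lambda}$, so that $n\widehat w_tK(u_t)=\widehat L(u_t)$. The difference

$$\widehat L-L=(\lambda_c-\widehat\lambda)\,u\widehat LL$$

has supremum and Lipschitz constant $O_p(h)$ on $J$. With (11), this gives

$$\frac1{nh}\sum_t\widehat L(u_t)\,(1,\,u_t,\,u_t^2)=\big(\kappa_0f(x)+O_p(h),\ \ 0,\ \ \kappa_1f(x)+O_p(h)\big). \tag{12}$$

***Step 3: The fitted mean.*** Let $D=\widehat m-m$. We show that $D$ is Lipschitz on $I$ with probability tending to one, and that

$$\|D\|_I^2=O_p(h'^4+n^{-1/2}),\qquad \|\dot D\|_I=O_p(1),\qquad \sup_I|D|=O_p(1). \tag{13}$$

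For $z\in I$ put $v_t=(X_t-z)/h'$, $\omega(v)=W(v)(1,v)^\top$ and $\rho_t=Y_t-m(z)-\dot m(z)(X_t-z)$. Define

$$A(z)=\frac1{nh'}\sum_t\omega(v_t)(1,v_t),\qquad T(z)=\frac1{nh'}\sum_t\omega(v_t)\rho_t.$$

By the normal equations, $D(z)$ is the first entry of $A(z)^{-1}T(z)$ whenever $A(z)$ is invertible. Both $A$ and $T$ are Lipschitz in $z$.

Consider $A$ first. Let $\psi$ be a fixed Lipschitz function vanishing outside $[-2,2]$. Apply (9) with $Q=U$, $V_t=1$ and $\varphi(y)=\psi((y-z)/h')/h'$, for which $\|\dot\varphi\|_U\le Ch'^{-3/2}$. This gives

$$\sup_{z\in I}\Big|\frac1{nh'}\sum_t\psi(v_t)-\int\psi(v)f(z+h'v)\,dv\Big|=O_p(n^{-1/2}h'^{-3/2})=o_p(1).$$

Thus $\sup_I|A-\mathrm EA|=o_p(1)$. Since $[z,z+h']\subset U$, the matrix $\mathrm EA(z)$ dominates the positive definite matrix $(\min_Uf)\int_0^1\omega(v)(1,v)\,dv$. Hence $\sup_I|A^{-1}|=O_p(1)$. Moreover, $h'|\dot A(z)|\le C(nh')^{-1}\sum_t\psi(v_t)$ with $\psi(v)=(2-|v|)_+$, so $h'|\dot A|=O_p(1)$ uniformly on $I$. Differentiating $A^{-1}T$ now yields

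$$|D|+h'|\dot D|\le O_p(1)\,\big(|T|+h'|\dot T|\big)\quad\text{a.e. on }I, \tag{14}$$

with a factor that does not depend on $z$.

Next, fix a bounded version of $\dot\omega$ that vanishes outside $[-1,1]$. For almost every $z$,

$$h'\dot T(z)=-\frac1{nh'}\sum_t\big[\dot\omega(v_t)\rho_t+h'^2\ddot m(z)\,v_t\,\omega(v_t)\big].$$

The summands here and in $T(z)$ vanish unless $|v_t|\le1$, an event of probability $O(h')$. On that event $\mathrm E(\rho_t|X_t)=O(h'^2)$ by Taylor's theorem. So both averages have mean $O(h'^2)$. By (8), both have variance $O(1/(nh'^2))$. These bounds are uniform in $z$. Integrating the second moments over $I$ and using (14),

$$\|D\|_I+h'\|\dot D\|_I=O_p\big(h'^2+n^{-1/2}/h'\big).$$

Since $n^{-1/2}=O(h'^2)$, the first two claims in (13) follow. The third follows from $\sup_I|D|\le\|D\|_I+|I|\,\|\dot D\|_I$.

***Step 4: The expansion.*** As in XP, decompose

$$\widehat r_t^2-\sigma^2(x)=\zeta_t+[\sigma^2(X_t)-\sigma^2(x)]-2e_tD(X_t)+D^2(X_t).$$

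Multiply by $\widehat L(u_t)/(nh)$, sum over $t$, and call the four resulting terms $N_1,\dots,N_4$. By (2) and (12),

$$\widehat\sigma^2(x)-\sigma^2(x)=\frac{N_1+N_2+N_3+N_4}{\kappa_0f(x)+O_p(h)}. \tag{15}$$

For $N_1$, apply (10) with $V_t=\zeta_t$ and $\varphi(z)=(\widehat L-L)((z-x)/h)$. Its slope is $O_p(1)$ by Step 2, so

$$N_1=(nh)^{-1/2}S_n+O_p(n^{-1/2}).$$

For $N_2$, expand $\sigma^2$ to second order at $x$. The remainder is $o(h^2)$ uniformly on $I$, and (12) removes the linear term:

$$N_2=h^2\kappa_1f(x)\ddot\sigma^2(x)/2+o_p(h^2).$$

For $N_3$ and $N_4$, put $\ell(z)=\widehat L((z-x)/h)$, so that $|\ell|\le C$, $|\dot\ell|\le C/h$ and $\ell(x+h)=0$. Apply (10) with $(\varphi,V_t)=(\ell D,e_t)$ and with $(\varphi,V_t)=(\ell D^2,1)$. In both cases $\|\dot\varphi\|_I=O_p(1)(\|D\|_I/h+1)$ by (13). Therefore

$$|N_3|+|N_4|\le O_p(1)\Big(\|D\|_I^2+\frac{\|D\|_I}{\sqrt n\,h}+\frac1{\sqrt n}\Big)=O_p(h'^4+n^{-1/2}).$$

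The last equality holds because the middle term is at most $\|D\|_I^2+1/(nh^2)$, and $1/(nh^2)=O(n^{-1/2})$.

Finally, $\mathrm ES_n=0$ and (8) give $(nh)^{-1/2}S_n=O_p(n^{-1/2}/h)$. Deleting the $O_p(h)$ in the denominator of (15) thus changes the ratio by $o_p(h^2)+O_p(h'^4+n^{-1/2})$. This proves (7).

***Step 5: Normality of $S_n$.*** Let $Z_t=L(u_t)\zeta_t$. Then $\mathrm EZ_t=0$ and $|Z_t|\le CH_t$. The function $\mathrm E(\zeta_t^2|X_t=z)=\sigma^4(z)\xi^2(z)$ is a polynomial in the first four conditional moments of $Y_t$, so it is continuous at $x_0$. Hence

$$h^{-1}\mathrm EZ_1^2=\int_JL^2(u)\,(\sigma^4\xi^2f)(x+hu)\,du\to\Omega.$$

Let $G_t=G_n(X_t,Y_t)$ satisfy $|G_t|\le CH_t$. Use (iii\*) and $\mathrm EH_1=O(h)$ for lags $j\le h^{-1/2}$. For larger lags use Davydov's inequality and $1\le hj^2$. Then

$$\sum_{j\ge1}|\mathrm{Cov}(G_1,G_{1+j})|\le o(h)+Ch^{3/2}+Ch\sum_{j>h^{-1/2}}j^2\beta(j)^{\delta/(1+\delta)}=o(h).$$

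Consequently, uniformly over sets $B\subset\{1,\dots,n\}$,

$$\mathrm{Var}\Big(\sum_{t\in B}G_t\Big)=|B|\,[\mathrm{Var}\,G_1+o(h)]. \tag{16}$$

Let $\widetilde Z_t$ be $Z_t\mathbf 1\{H_t\le n^{1/48}\}$ minus its mean. By (iii\*), $\mathrm{Var}(Z_1-\widetilde Z_1)=o(h)$. So $\mathrm{Var}\,\widetilde Z_1=h\Omega+o(h)$, and by (16) replacing $Z_t$ by $\widetilde Z_t$ changes $S_n$ by $o_p(1)$.

Within $\{1,\dots,n\}$ take $k=\lfloor n/(p+q)\rfloor$ blocks of length $p=\lfloor n^{1/3}\rfloor$, separated by gaps of length $q=\lfloor n^{1/4}\rfloor$. Only $o(n)$ indices lie outside the blocks, and by (16) they contribute $o_p(1)$ to $S_n$.

By definition, $\beta(q)$ is the total variation distance between the joint law of a past and a future $q$ periods apart and the product of their laws. By induction, the joint law of the $k$ block sums is within $k\beta(q)$ of the product of its marginals. Since $\beta$ is nonincreasing and at most one, (v) gives $\beta(q)=O(q^{-3})$. Thus $k\beta(q)=O(n^{2/3-3/4})\to0$, and we may take the block sums to be independent.

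After division by $\sqrt{nh}$, the block sums are centered and, by (16), their variances sum to $\Omega+o(1)$. Since $\sqrt{nh}\ge n^{3/8}/C$, each is bounded by

$$Cn^{1/3+1/48-3/8}=Cn^{-1/48}\to0.$$

Lindeberg's theorem, or Chebyshev's inequality if $\Omega=0$, gives $S_n\xrightarrow{d}\mathcal N(0,\Omega)$.

Now multiply (7) by $\sqrt{nh}$. The $O_p(n^{-1/2})$ part of the remainder becomes $O_p(\sqrt h)$, and $f(x)\to f(x_0)$. This proves (4) and (5), with $r_n$ the rest of the remainder. Under (6), $\sqrt{nh}\,r_n=o_p(1)$, so $r_n$ may be omitted. ∎

**Proof of Theorem 2.** Steps 1–4 establish (7) and use neither (iii) nor (iii\*). ∎
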